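# The Limits of Affine Reparametrisation in Mean Field Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparametrisation is a standard remedy for the dependence that Mean Field Variational Bayes (MFVB) ignores. We study how much it can achieve for smooth, strongly log-concave targets with two blocks, $x\in\mathbb R^k$ and $y\in\mathbb R^m$, and condition number at most $\kappa$. Both factors are nonparametric, and $y$ may be transformed by any invertible affine map depending on $x$. We prove that the worst-case Kullback–Leibler error is
$$\frac k2\log\min(\kappa,m)+O(k\log 2k).$$
For fixed $k$ and $\kappa\le m$, this equals the worst-case error without reparametrisation, up to an additive constant. The lower bound comes from an explicit target on which reparametrisation also fails to repair the underestimated spread of $x$. The upper bound needs only a linear shift, and its dimension-dependent part holds for every log-concave target.

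## 1 Introduction

MFVB approximates a target density $\pi(x,y)=e^{-U(x,y)}$ by the product measure closest to it in Kullback–Leibler (KL) divergence. The particle method of Tran, Tseng and Kohn (2023) frees the two factors from parametric restrictions, but the error caused by independence remains. In their stochastic volatility example, this error appears as an underestimated posterior variance for a global parameter.

In their Section 8, they propose to reduce it with the reparametrisation of Tan (2021). MFVB is applied to $x$ and
$$\tilde y=H(x)^{1/2}\big(y-\mu(x)\big),\tag{1}$$
where $\mu(x)$ and $H(x)^{-1}$ are the mean and covariance of a Gaussian approximation to $\pi(y|x)$. The error vanishes when the conditionals are Gaussian, and they expect a large reduction of dependence in general. We ask how large a reduction can be guaranteed, even if the location, the scale matrix and both factors are chosen optimally. The case of main interest has few global parameters $x\in\mathbb R^k$ and many latent variables $y\in\mathbb R^m$.

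**Our contribution.** We construct a smooth, strongly log-concave target, with condition number at most $\kappa$, on which every conditionally affine reparametrisation leaves a KL error of at least
$$\frac k2\log\min(\kappa,m)-Ck\log 2k.$$
On this target, with $k$ fixed, any such approximation that does as well as plain MFVB understates the spread of $x$ by a factor of order at least $\sqrt{\min(\kappa,m)}$. The main tool is a dimension-free rigidity estimate for affine maps that nearly preserve a non-Gaussian product measure.

We also prove a matching upper bound. Plain MFVB has error at most $\frac k2\log\kappa$. For every log-concave target, some shift $\tilde y=y-Lx$ gives error at most $\frac k2\log(k+m)+Ck$. The bounds agree to leading order, including the constant $1/2$, when $\log 2k=o(\log\min(\kappa,m))$.

**Related work.** Papaspiliopoulos et al. (2007) review reparametrisations of hierarchical models, and Tan (2021) demonstrates their value in variational Bayes. Chen and Liu (2025) improve MFVB by rotating the coordinates, and Du et al. (2024) prove convergence of a particle algorithm for strongly log-concave targets. In fixed coordinates, Margossian and Saul (2023) analyse the error for Gaussian targets, and Lacker et al. (2024) bound it through mixed second derivatives and the strong convexity constant. Gaussian targets give no lower bound for our problem, because (1) factorises them exactly. We know of no earlier lower bound for log-concave targets that covers all conditionally affine maps and all factor distributions.

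The use of fourth cumulants to identify a rotation comes from independent component analysis (Comon, 1994). Our upper bound relies on the moment-coordinate method and tensor estimate of OpenAI (2026, Lemma 6.1), which Liu, Sun and Xiong (2026) use without symmetry. We prove the form that we need, but that method is theirs.

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_\infty$ for the maximum norm, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Differential entropy is $h$, and $W_2$ is the 2-Wasserstein distance. A measure and its density share a symbol.

## 2 Preliminaries

We use the following known results.

### 2.1 Entropy and transport

**(F1)** For $f\ge0$, $\mathbb E_\nu f\le \mathrm{KL}(\nu\|p)+\log\mathbb E_pe^f$.

**(F2)** If $-\nabla^2\log p\ge aI$ with $a>0$, then $W_2^2(\nu,p)\le(2/a)\mathrm{KL}(\nu\|p)$ (Otto and Villani, 2000).

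**(F3)** If $(Y,Y')$ is a $W_2$-optimal coupling of two log-concave densities, then $h((Y+Y')/2)\ge(h(Y)+h(Y'))/2$ (McCann, 1997).

### 2.2 Log-concave measures

**(F4)** Marginalisation preserves log-concavity and $a$-strong log-concavity (Brascamp and Lieb, 1976).

**(F5)** A log-concave density $p$ on $\mathbb R^d$ satisfies $\mathrm{Var}_p(\log p)\le d$ (Fradelizi et al., 2016).

**(F6)** A positive random variable $\xi$ with log-concave survival function satisfies $\mathbb E\xi^j\le j!\,(\mathbb E\xi)^j$ for integers $j\ge1$ (Barlow et al., 1963).

**(F7)** Let $e^{-U}$ be a smooth, positive, centred probability density on a convex body $K\subset\mathbb R^d$. Then there is a smooth convex $\psi$ on $\mathbb R^d$ whose gradient is a diffeomorphism onto the interior of $K$ and which satisfies
$$\log\det\nabla^2\psi=U(\nabla\psi)-\psi\tag{2}$$
(Berman and Berndtsson, 2013, Theorem 1.1).

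## 3 Reparametrised Mean Field Variational Bayes

Let $\mathcal Q$ be the set of product measures on $\mathbb R^k\times\mathbb R^m$. Let $\mathcal Q_{\rm aff}$ be the set of laws of
$$\big(X,\ \mu(X)+A(X)\tilde Y\big),\tag{3}$$
where $X$ and $\tilde Y$ are independent with arbitrary laws, $\mu$ and $A$ are Borel functions, and each $A(x)$ is an invertible $m\times m$ matrix. The subfamily with $A=I$ and $\mu$ linear is $\mathcal Q_{\rm lin}$.

Write $F(q)=\mathrm{KL}(q\|\pi)$. The infima of $F$ over $\mathcal Q_{\rm aff}$, $\mathcal Q_{\rm lin}$ and $\mathcal Q$ are denoted by
$$\Delta_{\rm aff}(\pi)\le\Delta_{\rm lin}(\pi)\le\Delta(\pi).$$
KL divergence is invariant under bijections, so MFVB after (1) has error at least $\Delta_{\rm aff}(\pi)$. This remains true for any other choice of $\mu$ and $H$, and for any finer factorisation of $x$ or $\tilde y$.

Let $\mathcal C(k,m,\kappa)$ be the class of densities $e^{-U}$ with $U$ smooth and $aI\le\nabla^2U\le\kappa aI$ for some $a>0$. These densities satisfy the blockwise curvature conditions of Tran et al. (2023, Section 5.2). We measure the spread of the first block by
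$$\sigma(q)=\mathbb E|X-X'|_\infty,$$
where $X$ and $X'$ are independent draws from the $x$-marginal of $q$.

## 4 A target that resists reparametrisation

Let $\rho$ be the equal mixture of $N(-\frac12,\frac34)$ and $N(\frac12,\frac34)$. It is even, has variance $1$ and fourth cumulant $-1/8$, and satisfies
$$8/9\le-(\log\rho)''\le4/3.$$

Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $[\frac1{16},\frac38]$ and equals $1$ on $[\frac18,\frac14]$. For $j=1,\dots,k$, define
$$v_j(t)=a_j\,\beta(k|t|-j+1)+b_j\,\beta(k|t|-j+\tfrac12),$$
where the unit vector $(a_j,b_j)$ solves the single linear equation
$$\int t\,v_j'(t)\,\rho(t)\,dt=0.\tag{4}$$
The $v_j$ are smooth and even, and are supported in the disjoint sets $I_j=\{t:j-1<k|t|<j\}$. For a universal $C_0\ge1$,
$$|v_j|\le1,\qquad |v_j'|\le C_0k,\qquad |v_j''|\le C_0k^2.$$

Let $n$ be a real number with $9C_0^2k^4\le n\le m$, and put
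$$\varepsilon=\frac{3C_0k^2}{\sqrt n}\le1,\qquad S_j(y)=\frac1{\sqrt m}\sum_{i=1}^m\big(v_j(y_i)-\mathbb E_\rho v_j\big).$$
With $g(t)=e^{-t}/(1+e^{-t})^2$ the logistic density, define
$$\pi^\circ(x,y)=\prod_{i=1}^m\rho(y_i)\prod_{j=1}^k\frac1\varepsilon\, g\Big(\frac{x_j-S_j(y)}\varepsilon\Big),\qquad \pi\propto e^{-|x|^2/2}\,\pi^\circ.\tag{5}$$

Under $\pi^\circ$, the vector $x$ records $k$ summary statistics of $y$ with noise of size $\varepsilon$. To follow a change in $x$, a reparametrisation must move these statistics. We show that affine maps cannot do so while keeping $y$ close to its correct distribution.

## 5 Theoretical analysis

The proofs are in the appendices.

### 5.1 Rigidity of affine maps

**Proposition 1.** *Let $Y$ have a density on $\mathbb R^m$, and let $Y'$ be an invertible affine image of $Y$. Suppose that both laws are within $W_2$-distance $r$ of $\rho^{\otimes m}$. Then:*

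*(i) There is a signed permutation matrix $R$ with $\|Y'-RY\|\le Cr$.*

*(ii) Every even $C^2$ function $v$ that has bounded second derivative and satisfies (4) obeys*
$$\Big|\mathbb E\sum_iv(Y_i')-\mathbb E\sum_iv(Y_i)\Big|\le Cr^2\sup|v''|.$$

A Lipschitz estimate would give only order $r\sqrt m$ in (ii). Removing the factor $\sqrt m$ is what produces the lower bound.

### 5.2 The lower bound

**Theorem 1.** *Let $9C_0^2k^4\le n\le m$. The target (5) belongs to $\mathcal C(k,m,n)$ and has $\sigma(\pi)\ge c/\sqrt k$. Every $q\in\mathcal Q_{\rm aff}$ satisfies*
$$F(q)\ \ge\ \frac k2\log n+\frac{c\sqrt n}{k^2}\,\sigma(q)-Ck\log2k.$$

For fixed $k$, the error is therefore at least logarithmic in $n$. It is at least of order $\sqrt n$ if $q$ retains a fixed fraction of the true spread.

### 5.3 The upper bound and the worst-case error

**Theorem 2.**

*(i) If $\pi\in\mathcal C(k,m,\kappa)$, then $\Delta(\pi)\le\frac k2\log\kappa$.*

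*(ii) For every log-concave density $\pi$ on $\mathbb R^k\times\mathbb R^m$,*
$$\Delta_{\rm lin}(\pi)\le\frac k2\log\big(2^{14}(k+m)\big).$$

**Corollary 1.** *For all $k,m\ge1$ and $\kappa\ge1$,*
$$\Big|\sup_{\pi\in\mathcal C(k,m,\kappa)}\Delta_{\rm aff}(\pi)-\frac k2\log\min(\kappa,m)\Big|\le Ck\log2k.$$
*The same holds for $\Delta_{\rm lin}$.*

**Corollary 2.** *For the target of Theorem 1, every $q\in\mathcal Q_{\rm aff}$ with $F(q)\le\frac k2\log n$ satisfies*
$$\frac{\sigma(q)}{\sigma(\pi)}\le\frac{Ck^{7/2}\log2k}{\sqrt n}.$$
*In particular, this applies whenever $F(q)\le\Delta(\pi)$.*

For comparison, let $k\le m$ and take a Gaussian target with unit variances, in which $x_j$ and $y_j$ have correlation $r=(\kappa-1)/(\kappa+1)$ and all other correlations vanish. The standard Gaussian formula gives $\Delta=-\frac k2\log(1-r^2)\ge\frac k2\log(\kappa/4)$. The worst-case error of plain MFVB is thus $\frac k2\log\kappa+O(k)$.

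## 6 Discussion

For a fixed number of global parameters, conditionally affine reparametrisation replaces $\kappa$ by $\min(\kappa,m)$ in the worst-case error over $\mathcal C(k,m,\kappa)$. Nonlinear locations and $x$-dependent scale matrices improve this worst case by only an additive constant over linear shifts. These conclusions are compatible with large gains on particular models.

Three questions remain. Corollary 1 does not identify the leading constant when $k$ grows like a power of $\min(\kappa,m)$. Theorem 1 does not cover maps that are nonlinear in $y$ or that mix $y$ into the first block. Theorem 2(ii) establishes that a good shift exists, but does not bound the cost of finding it.

## Appendix A: Derivations for the example

Write $U^\circ=-\log\pi^\circ$. Let $p$ be the $x$-marginal of $\pi^\circ$, and let $P_x=\pi^\circ(\cdot|x)$. The $y$-marginal of $\pi^\circ$ is $\rho^{\otimes m}$.

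**Curvature.** The function $\gamma=-\log g$ satisfies $|\gamma'|\le1$ and $0\le\gamma''\le1/2$. With $t_j=(x_j-S_j(y))/\varepsilon$,
$$\nabla^2U^\circ=\begin{pmatrix}0&0\\0&D\end{pmatrix}+\sum_j\frac{\gamma''(t_j)}{\varepsilon^2}\,(e_j,-\nabla S_j)^{\otimes2},$$
where $D$ is diagonal and
$$D_{ii}=-(\log\rho)''(y_i)-\frac1{\varepsilon\sqrt m}\sum_j\gamma'(t_j)v_j''(y_i).$$
The supports of the $v_j$ are disjoint, so the last term has absolute value at most $1/3$. Hence $\frac12\le D_{ii}\le2$, and
$$U^\circ(x,y)-|y|^2/4\quad\text{is jointly convex.}\tag{6}$$
The vectors $(e_j,-\nabla S_j)$ are orthogonal, with squared norms at most $1+C_0^2k^2$. Adding $|x|^2/2$ gives
$$\tfrac12I\le\nabla^2U\le(2+n/9)I.$$
Since $n\ge9$, we have $\pi\in\mathcal C(k,m,n)$.

**Normalisation.** Under $\pi^\circ$, $\mathbb Ex_j^2\le5$. Jensen's inequality and the Gaussian entropy bound give
$$\pi\le e^{3k}\pi^\circ,\qquad h(p)\le3k.\tag{7}$$

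**Lemma 1.** *With $\Lambda=(C\sqrt k)^k$, for every $x$,*
$$p(x)\le\mathbb E_{\rho^{\otimes m}}\prod_j\frac1\varepsilon e^{-|x_j-S_j|/(2\varepsilon)}\le\Lambda.$$

*Proof.* The first inequality follows from $g(t)\le e^{-|t|}$.

The density $\rho$ is bounded above and below on $[-1,1]$. Hence $p_j:=\rho(I_j)\ge c/k$. Conditionally on $I_j$, each of the events $v_j=0$ and $|v_j|\ge1/\sqrt2$ has probability at least $c$, so the conditional variance of $v_j$ is at least $c$.

Condition on which set $I_j$, if any, contains each $y_i$, and let $N_j$ count the coordinates in $I_j$. The $S_j$ are then independent. Up to a constant, $\sqrt mS_j$ is a sum of $N_j$ bounded i.i.d. variables of variance at least $c$. As $\varepsilon\sqrt m\ge1$, the Berry–Esseen theorem shows that $S_j$ falls in any given interval of length $\varepsilon$ with probability at most $C\varepsilon\sqrt{m/(1+N_j)}$. Summing over such intervals bounds the conditional mean of the $j$th factor by $C\sqrt{m/(1+N_j)}$.

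Finally, the multinomial formula gives
$$\mathbb E\prod_j\frac1{1+N_j}\le\frac{m!}{(m+k)!\prod_jp_j}\le\prod_j\frac1{mp_j}.$$
The result follows by Cauchy–Schwarz. ∎

**Lemma 2.** *For $x\in\mathbb R^k$ and a law $\nu$ on $\mathbb R^m$, put $u=\mathrm{KL}(\nu\|P_x)+\log(\Lambda/p(x))$. Then*
$$\mathbb E_\nu\sum_j|x_j-S_j|\le2\varepsilon u,\qquad W_2^2(\nu,\rho^{\otimes m})\le C(u+k\log2k).$$

*Proof.* Let $f=\sum_j|x_j-S_j|/(2\varepsilon)$. Lemma 1 and $g(t)\le e^{-|t|}$ give $\mathbb E_{P_x}e^f\le\Lambda/p(x)$. The first claim now follows from (F1).

For the second, couple $Y\sim P_x$ and $Y'\sim P_{x'}$ optimally, and let $(\bar x,\bar Y)$ be the midpoint of $(x,Y)$ and $(x',Y')$. We have $\mathbb EU^\circ(x,Y)-h(Y)=-\log p(x)$, and likewise for $x'$. Nonnegativity of KL divergence, (6) and (F3) give
$$-\log p(\bar x)\le\mathbb EU^\circ(\bar x,\bar Y)-h(\bar Y)\le-\frac{\log p(x)+\log p(x')}2-\frac{W_2^2(P_x,P_{x'})}{16}.$$
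Since $p(\bar x)\le\Lambda$,
$$W_2^2(P_x,P_{x'})\le8\log\frac\Lambda{p(x)}+8\log\frac\Lambda{p(x')}.$$
Average over $x'\sim p$. Convexity of $W_2^2$ under mixtures and (7) yield
$$W_2^2(P_x,\rho^{\otimes m})\le8\log\frac\Lambda{p(x)}+Ck\log2k.$$
Also $W_2^2(\nu,P_x)\le4\,\mathrm{KL}(\nu\|P_x)$ by (6) and (F2). The triangle inequality finishes the proof. ∎

## Appendix B: Technical proofs

### Proof of Proposition 1

*Reduction to a rotation.* On a common probability space, choose $Z,Z'\sim\rho^{\otimes m}$ with $\|Y-Z\|\le r$ and $\|Y'-Z'\|\le r$. Let $\Sigma=\mathrm{Cov}(Y)$ and $W=\Sigma^{-1/2}(Y-\mathbb EY)$, and define $W'$ similarly.

Both $W$ and $Z$ are centred with identity covariance, so $\mathbb E[WZ^\top]$ has operator norm at most one. This gives the bound of Gelbrich (1990):
$$r^2\ge\|Y-Z\|^2\ge|\mathbb EY|^2+\operatorname{tr}\Sigma-2\operatorname{tr}\Sigma^{1/2}+m=\|Y-W\|^2.$$
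Similarly $\|Y'-W'\|\le r$. The vector $W'$ is a linear image of $W$ with identity covariance, so $W'=OW$ for an orthogonal matrix $O$. Thus
$$\|W-Z\|\le2r,\qquad\|OZ-Z'\|\le4r.$$

*Identification of the rotation.* Write $a=OZ$ and $b=Z'$, and let $\circ3$ denote the entrywise cube. The fourth cumulant formula gives
$$\mathbb E[a^{\circ3}a^\top]-\mathbb E[b^{\circ3}b^\top]=-\tfrac18\big(O^{\circ3}O^\top-I\big).\tag{8}$$
The left side equals $\mathbb E[(a^{\circ3}-b^{\circ3})a^\top]+\mathbb E[b^{\circ3}(a-b)^\top]$.

Linear forms in $Z$ with unit coefficient vectors have uniformly bounded sixth moments. For any unit vector $\theta$, Hölder's inequality therefore gives
$$\big|\mathbb E[(a_i^3-b_i^3)\,\theta\cdot a]\big|\le\|a_i-b_i\|\,\big\|(a_i^2+a_ib_i+b_i^2)\,\theta\cdot a\big\|\le C\|a_i-b_i\|.$$
This bounds the norm of row $i$ of the first matrix. The variables $b_i^3$ are orthogonal with bounded norms, so Bessel's inequality bounds the norm of column $i$ of the second matrix by $C\|a_i-b_i\|$. Summing squares in (8), we obtain
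$$|O^{\circ3}-O|\le Cr.$$

Set $R^0_{ij}=\operatorname{sign}(O_{ij})$ if $O_{ij}^2>1/2$, and $R^0_{ij}=0$ otherwise. In both cases $|O_{ij}-R^0_{ij}|\le2|O_{ij}-O_{ij}^3|$. Each row and column of $R^0$ has at most one nonzero entry, and each zero row contributes $1$ to $|O-R^0|^2$. Completing $R^0$ to a signed permutation $R$ therefore gives $|O-R|\le2|O-R^0|\le Cr$. Hence $\|Y'-RY\|\le2r+|O-R|\le Cr$, which proves (i).

*Cancellation of the first-order term.* Assume $\sup|v''|\le1$, and put $V(y)=\sum_iv(y_i)$ and $\eta=R^\top Y'-Y$. Then $V(Y')=V(Y+\eta)$. We can write $\eta=GW+\eta_0$ with deterministic $G$ and $\eta_0$, where $|G|^2+|\eta_0|^2=\|\eta\|^2\le Cr^2$. Taylor's formula gives
$$\big|\mathbb E[V(Y')-V(Y)-\nabla V(Z)\cdot\eta]\big|\le\tfrac12\|\eta\|^2+\|Y-Z\|\|\eta\|\le Cr^2.$$
By independence, evenness and (4), $\mathbb E[\nabla V(Z)\cdot(GZ+\eta_0)]=0$. The coordinates of $\nabla V(Z)$ are independent and centred, with variance at most one. Therefore
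$$|\mathbb E[\nabla V(Z)\cdot\eta]|=|\mathbb E[G^\top\nabla V(Z)\cdot(W-Z)]|\le2r|G|\le Cr^2.$$
This proves (ii). ∎

### Proof of Theorem 1

Appendix A shows that $\pi\in\mathcal C(k,m,n)$. By (7) and Lemma 1, the $x$-marginal of $\pi$ is at most $(C\sqrt k)^k$. A cube of side $c/\sqrt k$ thus has mass at most $1/2$, so $\sigma(\pi)\ge c/\sqrt k$.

Let $q\in\mathcal Q_{\rm aff}$ have $F(q)<\infty$. By (7), $F(q)\ge\mathrm{KL}(q\|\pi^\circ)-3k$. In the notation of (3), let $q_x$ be the law of $X$ and $\nu_x$ the law of $\mu(x)+A(x)\tilde Y$. Put
$$u(x)=\mathrm{KL}(\nu_x\|P_x)+\log\frac\Lambda{p(x)}\ge0.$$
As $p$ is log-concave, $\int\sqrt p<\infty$, and (F1) shows that $\mathbb E\log(\Lambda/p(X))<\infty$. The chain rule then gives $\mathbb Eu(X)<\infty$ and
$$\mathrm{KL}(q\|\pi^\circ)=\mathbb Eu(X)-h(q_x)-\log\Lambda.\tag{9}$$

If $u(x)$ and $u(x')$ are finite, then $\nu_x$ and $\nu_{x'}$ have densities and are invertible affine images of each other. Lemma 2 and Proposition 1 give
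$$|\mathbb E_{\nu_x}S_j-\mathbb E_{\nu_{x'}}S_j|\le\frac{Ck^2}{\sqrt m}\big(u(x)+u(x')+k\log2k\big).$$
Lemma 2 also gives $|x_j-\mathbb E_{\nu_x}S_j|\le2\varepsilon u(x)$. Since $k^2/\sqrt m\le\varepsilon$,
$$|x-x'|_\infty\le C\varepsilon\big(u(x)+u(x')+k\log2k\big).$$
Taking expectations and writing $s=\sigma(q)/\varepsilon$, we get $\mathbb Eu(X)\ge cs-k\log2k$.

Each coordinate of $X$ has mean absolute deviation at most $\sigma(q)$. The Laplace law maximises entropy under this constraint, so $h(q_x)\le k\log(2e\varepsilon s)$. Substituting into (9),
$$F(q)\ge k\log\frac1\varepsilon+cs-k\log s-Ck\log2k.$$
For every $s>0$ we have $cs/2-k\log s\ge-Ck\log2k$. Inserting $\varepsilon=3C_0k^2/\sqrt n$ completes the proof. ∎

### Proof of Theorem 2(i)

Suppose $aI\le\nabla^2U\le\kappa aI$, and let $x_0$ be the mode of the marginal $\pi_x$. Take $q_x=N(x_0,I/(\kappa a))$ and $q_y=\pi(\cdot|x_0)$. Taylor's formula gives $\mathbb E_qU\le\mathbb E_{q_y}U(x_0,\cdot)+k/2$, and hence
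$$F(q)\le\log\frac{q_x(x_0)}{\pi_x(x_0)}.$$
By (F4), $\pi_x(x)\le\pi_x(x_0)e^{-a|x-x_0|^2/2}$. Integrating shows that the ratio is at most $\kappa^{k/2}$. ∎

### Auxiliary lemmas for Theorem 2(ii)

The first lemma supplies moment coordinates. Its Hessian bound uses the second-difference argument of Caffarelli (2000).

**Lemma 3.** *Let $e^{-U}$ be a centred density on $\mathbb R^d$, with $U$ smooth and $\nabla^2U\ge aI$ for some $a>0$. There is a smooth $\varphi$ with $\nabla^2\varphi\ge(a/4)I$ and*
$$U=y\cdot\nabla\varphi-\varphi-\log\det\nabla^2\varphi.\tag{10}$$

*Proof.* Condition the density on the ball of radius $N$ and recentre it. The resulting potentials $U_N$ converge locally smoothly to $U$. Let $\psi_N$ be given by (F7), translated so that its minimum is at $0$.

As $z\to\infty$ with $z/|z|\to\omega$, monotonicity and surjectivity force $\nabla\psi_N(z)$ to converge to the point of the ball with outer normal $\omega$. For fixed $e\ne0$, the positive function
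$$\psi_N(z+e)+\psi_N(z-e)-2\psi_N(z)$$
therefore vanishes at infinity and attains its maximum $M$. At a maximiser, $\nabla\psi_N(z\pm e)=\nabla\psi_N(z)\pm v$ for some $v$. By concavity and monotonicity of $\log\det$, the second difference of $\log\det\nabla^2\psi_N$ is nonpositive there. Equation (2) gives $a|v|^2\le M\le2|v||e|$. Hence $\nabla^2\psi_N\le(4/a)I$, and (2) at the origin bounds $\psi_N(0)$ from below.

The Legendre transform $\varphi_N$ satisfies $0\le\varphi_N-\varphi_N(0)\le y\cdot\nabla\varphi_N$. The last function has mean $\int z\cdot\nabla\psi_N\,e^{-\psi_N}=d$ under the truncated density. By convexity, $\varphi_N-\varphi_N(0)$ is locally uniformly bounded. For each $R$ and all large $N$, it follows that
$$\psi_N(z)-\psi_N(0)\ge R|z|-C_R,$$
with $C_R$ independent of $N$. Since $\int e^{-\psi_N}=1$, this bounds $\psi_N(0)$ from above.

Equation (2) is now locally uniformly elliptic, uniformly in $N$. By the interior Evans–Krylov and Schauder estimates, a subsequence converges locally smoothly to a solution $\psi$. The limit is superlinear and satisfies $0<\nabla^2\psi\le(4/a)I$. Its Legendre transform is the required $\varphi$. ∎

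The next proof follows the duality argument and tensor estimate of OpenAI (2026); see also Liu, Sun and Xiong (2026).

**Lemma 4.** *Let $f_1,f_2$ be convex on an open convex set $\Omega\subset\mathbb R^d$, and let $\lambda\propto e^{-f_1-f_2}1_\Omega$ be a probability density. There is an affine function $\alpha$ with $\mathbb E_\lambda(f_1-f_2-\alpha)^2\le d$.*

*Proof.* First suppose that $\Omega=\mathbb R^d$ and that the $f_i$ are smooth and strongly convex, with bounded Hessians. Centre $\lambda=e^{-U}$, and put $H=\nabla^2U$ and $\tau=(\nabla^2\varphi)^{-1}$, with $\varphi$ from Lemma 3. The matrix field $\tau$ is bounded. Repeated indices are summed, and expectations are under $\lambda$.

*Step 1: identities.* For a vector field $P$, write $\delta P=\operatorname{div}P-\nabla U\cdot P$, and apply $\delta$ to matrices row by row. The tensor $\tau^{la}\partial_a\tau^{ij}$ is symmetric in $i,j,l$, and differentiating (10) gives $\delta\tau=-y$. Define
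$$\mathcal Lu=-\delta(\tau\nabla u)=-\tau^{ij}\partial_{ij}u+y\cdot\nabla u.$$
For smooth $u$, put $B=\nabla^2u$ and $w=(\mathcal L-1)u$. Direct differentiation gives
$$\mathcal L(\partial_iu)=\partial_iw+(\partial_i\tau^{ab})B_{ab},\qquad\delta(\tau B\tau)=-\tau\nabla w.\tag{11}$$
If one of the fields $P,Q$ has compact support, integration by parts gives
$$\mathbb E[\delta P\,\delta Q]=\mathbb E[\partial_jP^l\,\partial_lQ^j+P^\top HQ].\tag{12}$$

*Step 2: the tensor estimate.* Let $u\in C_c^\infty$. The integrands below are full tensor contractions, so at each point we evaluate them in linear coordinates in which $\tau=I$ at that point. In those coordinates, put
$$T_{ijl}=\partial_{ijl}u,\qquad K_{ijl}=B_{ia}\partial_a\tau^{jl},\qquad K'_{ijl}=K_{jil},\qquad J=\nabla(\tau\nabla w).$$
The matrix $J$ is symmetric there. Let $\Theta=\mathbb E\operatorname{tr}(BHB)$, with the same convention.

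Apply (12) to row $i$ of $\tau$ and row $i$ of $B\tau B\tau$, and sum over $i$. This gives
$$\mathbb E|B|^2=\Theta+\mathbb E\big[2\langle T,K\rangle+|K|^2+\langle K,K'\rangle\big].$$
Next apply it to the rows of $\tau B\tau$ and $B\tau$. By (11), $\mathbb E[\nabla w^\top\tau\nabla w]=\mathbb E\operatorname{tr}(\tau B\tau\nabla^2w)$, and the left side of (12) becomes $\mathbb E\langle B,J\rangle$. Thus
$$\mathbb E\langle B,J\rangle=\Theta+\mathbb E\big[|T|^2+3\langle T,K\rangle+|K|^2+\langle K,K'\rangle\big].$$
Subtracting the first identity from twice the second yields
$$\Theta+2\mathbb E\Big|T+\frac{K+K'}2\Big|^2=\mathbb E\big[2\langle B,J\rangle-|B|^2\big]\le\mathbb E|J|^2\le\|\mathcal Lw\|^2.$$
The last inequality is (12) with $P=Q=\tau\nabla w$.

The function $f=f_1-f_2$ satisfies $-H\le\nabla^2f\le H$. In the normalised coordinates, therefore, $|\operatorname{tr}(B\nabla^2f)|^2\le\operatorname{tr}H\cdot\operatorname{tr}(BHB)$. Also $\mathbb E\operatorname{tr}(\tau H)=\mathbb E[y\cdot\nabla U]=d$. Using (11) and Cauchy–Schwarz,
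$$|\mathbb E[f\,\mathcal L(\mathcal L-1)u]|=|\mathbb E\operatorname{tr}(\tau B\tau\nabla^2f)|\le\sqrt d\,\|\mathcal L(\mathcal L-1)u\|.\tag{13}$$

*Step 3: density of the range.* We show that any $\xi\in L^2(\lambda)$ orthogonal to $\mathcal L(\mathcal L-1)C_c^\infty$ is affine. By elliptic regularity, $\xi$ is smooth, and $\zeta=\mathcal L\xi$ satisfies $\mathcal L\zeta=\zeta$.

In this step, norms of derivatives are taken with respect to $\tau$. As $\tau$ is bounded, there are smooth compactly supported cutoffs $0\le\chi\uparrow1$ with $|\nabla\chi|\le1$ and $\sup|\nabla\chi|\to0$. For smooth $v$, integration by parts gives
$$\|\chi\nabla v\|^2\le2\mathbb E[\chi^2v\mathcal Lv]+4\|v\nabla\chi\|^2.\tag{14}$$
Put $M=\|\chi^2\zeta\|$. Using (14) with the cutoffs $\chi$ and $\chi^3$,
$$\|\chi\nabla\xi\|^2\le2M\|\xi\|+4\|\xi\|^2,\qquad\|\chi^3\nabla\zeta\|^2\le38M^2.$$
Consequently $M^2=\mathbb E[\nabla(\chi^4\zeta)^\top\tau\nabla\xi]\le11M\|\chi\nabla\xi\|$. This bounds $M$ independently of $\chi$, so $\zeta$ and $\nabla\xi$ are square integrable.

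Since $\mathcal L(\zeta-\xi)=0$, (14) shows that $\zeta-\xi$ is constant. By (11), $\delta(\tau\nabla^2\xi\,\tau)=0$. Testing against $\chi^2\nabla\xi$ gives
$$\|\chi\nabla^2\xi\|\le2\sup|\nabla\chi|\,\|\nabla\xi\|\to0.$$
Thus $\xi$ is affine. The closure of the range therefore contains the component of $f$ orthogonal to affine functions, and (13) bounds the norm of that component by $\sqrt d$.

*Step 4: approximation.* In general, extend each $f_i$ lower semicontinuously, with value $+\infty$ outside $\overline\Omega$. Write it as an increasing limit of finite maxima of affine functions. Fix $z_0\in\Omega$. On a large sphere around $z_0$, the sum $f_1+f_2$ exceeds its value at $z_0$ by at least $2$. By compactness and convexity, the approximating sums eventually grow at least linearly, so their normalising constants converge by dominated convergence.

Mollify the approximants and add a vanishing multiple of $|z|^2$, so that the smooth case applies. The functions and densities converge locally uniformly in $\Omega$. The associated affine functions are then bounded in $L^2$ of a fixed ball, and a subsequence converges. Fatou's lemma completes the proof. ∎

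The next lemma bounds the integral of a projection of a log-concave density. A bound of the same order, averaged over directions, appears in Eskenazis et al. (2026). We take log-concave densities to vanish outside the interior of their support.

**Lemma 5.** *Let $(T,Z)$ have a log-concave density $p$ on $\mathbb R\times\mathbb R^{d-1}$, with $\mathrm{Var}(T)=1$ and $\mathrm{Cov}(T,Z)=0$. Then $\Phi:=\int\sup_tp(t,z)\,dz\le4\sqrt d$.*

*Proof.* Append an independent $G\sim N(0,I_d)$, and let $e^{-\tilde U}$ be the density of $(T,Z,G)$. Put $S=\tilde U(T,Z,G)+E$, where $E$ is an independent standard exponential variable. Then $(T,Z,G,S)$ has density $e^{-s}$ on the open convex set $\{s>\tilde U\}$.

Let $\Omega\subset\mathbb R^{2d}$ be the projection of this set along $t$. Above $\omega\in\Omega$ lies a bounded chord $(t_-(\omega),t_+(\omega))$, with $t_-$ convex and $t_+$ concave. Write $\ell=t_+-t_-$. The density $\nu=e^{-s}1_\Omega/\Phi$ is log-concave, and $\mathbb E_\nu\ell=1/\Phi$. As $\ell$ is concave, (F4) and (F6) give $\mathbb E_\nu\ell^j\le j!\,\Phi^{-j}$. Hence $\mathbb E_\nu e^{\Phi\ell/2}\le2$.

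Apply Lemma 4 with $f_1=(s+\Phi t_-)/2$ and $f_2=(s-\Phi t_+)/2$, so that $\lambda\propto e^{\Phi\ell/2}\nu$. For some affine $\alpha$,
$$\mathbb E_\lambda\Big(\frac{t_-+t_+}2-\alpha\Big)^2\le\frac{2d}{\Phi^2}.$$
The law of $(Z,G,S)$ is $\Phi\ell\,\nu$. Its density with respect to $\lambda$ is at most $2\Phi\ell e^{-\Phi\ell/2}\le3/2$. Since $T$ is conditionally uniform on its chord,
$$\mathbb E\big(T-\alpha(Z,G,S)\big)^2\le\frac{3d}{\Phi^2}+\frac{\Phi\,\mathbb E_\nu\ell^3}{12}\le\frac{4d}{\Phi^2}.$$

Let $b$ be the coefficient of $s$ in $\alpha$. Subtracting a linear function of $Z$ from $T$ leaves variance at least one. The term $|G|^2/2$ in $S$ has variance $d/2$, is uncorrelated with $G$, and is independent of $(T,Z,E)$. Together with (F5), this gives
$$\mathrm{Var}(T-\alpha)\ge(1-|b|\sqrt d)_+^2+b^2d/2\ge1/3.$$
Therefore $\Phi^2\le12d$. ∎

### Proof of Theorem 2(ii)

We first split off one coordinate from a log-concave density $p(t,z)$ on $\mathbb R^d$. Rescale $t$ and subtract a linear function of $t$ from $z$, so that Lemma 5 applies.

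Put $\eta=1/(8\sqrt d)$. Each function $p(\cdot,z)$ is unimodal, with total variation $2\sup_tp(t,z)$. Hence
$$\iint\min\{p(t,z),p(t+\eta,z)\}\,dt\,dz\ge1-\eta\Phi\ge\tfrac12.$$
By Chebyshev's inequality, the region $|t-\mathbb ET|>2$ contributes at most $1/4$. For some $t_0$, the log-concave function
$$r(z)=\min\{p(t_0,z),p(t_0+\eta,z)\}$$
therefore has integral at least $1/16$. By unimodality, $p(t,z)\ge1_{[t_0,t_0+\eta]}(t)\,r(z)$.

In the original coordinates, this says that $128\sqrt d\,p$ dominates the density of a vector $(T',Z'+bT')$. Here $b$ is a fixed vector, $T'$ is uniform on an interval, and $Z'$ is log-concave and independent of $T'$.

Apply this step to the coordinate $x_1$ of $\pi$, then to the first coordinate of $Z'$, and so on, $k$ times. The resulting first block $X$ is an invertible triangular linear image of $k$ independent uniform variables. The second block is a linear function of those variables plus an independent vector $\tilde Y$, so it has the form $LX+\tilde Y$. Its joint law $q$ with $X$ belongs to $\mathcal Q_{\rm lin}$ and satisfies
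$$q\le\big(128\sqrt{k+m}\big)^k\,\pi.$$
Taking logarithms and integrating against $q$ proves the claim. ∎

### Proofs of Corollaries 1 and 2

Put $n=\min(\kappa,m)$. If $n\ge9C_0^2k^4$, Theorem 1 gives the lower bound in Corollary 1. Otherwise $\frac k2\log n\le Ck\log2k$, and the bound follows from $\Delta_{\rm aff}\ge0$. The upper bound follows from Theorem 2 and $k+m\le2km$. Both bounds apply to $\Delta_{\rm aff}$ and to $\Delta_{\rm lin}$, because $\Delta_{\rm aff}\le\Delta_{\rm lin}\le\Delta$.

For Corollary 2, Theorem 1 gives $\sigma(q)\le Ck^3\log(2k)/\sqrt n$ and $\sigma(\pi)\ge c/\sqrt k$. The last assertion follows from Theorem 2(i). ∎
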